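# Block-Sample PAC-Bayes Bounds: Logarithmic Blocks Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-sample bounds control the expected generalization error through the distributions of the hypothesis given parts of the training set. They can be finite for deterministic algorithms, but their natural high-probability versions are false. We determine how large the blocks must be for a high-probability bound to exist. From blocks of size at most $k$ we build a divergence $\Gamma_k$ that measures how samples interact. With $k\approx\log(1/\delta)$, it bounds the generalization error by $O(\sqrt{\Gamma_k/n})$ with probability $1-\delta$, for every algorithm and every bounded loss, with fast rates for small losses. Up to an additive term $O(k^4\log(n)/n)$, the divergence may be evaluated on the observed blocks alone. It needs no prior, and it is controlled by the moments of the information densities in classical and conditional PAC-Bayes bounds. Conversely, no bound based on blocks of size $o(\log(1/\delta))$ has a subgaussian tail, and our tradeoff between block size, divergence and confidence is optimal up to a universal constant.

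## 1 Introduction

A learning algorithm $P_{W|S}$ produces a hypothesis $W$ from a training set $S=(Z_1,\dots,Z_n)$ drawn i.i.d. from $P_Z$. For a loss $\ell$ with values in $[0,1]$, the population and empirical losses are
$$L(w)=\mathbb E\,\ell(w,Z),\qquad \hat L(w,S)=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$
We write $L$ and $\hat L$ for their values at $W$. For $U\subseteq[n]$, let $S_U=(Z_i)_{i\in U}$. The *block posterior* $P_{W|S_U}$ is obtained by averaging $P_{W|S}$ over the samples outside $U$.

Frey, Zhu and Gastpar (2026) partition $S$ into equal blocks $S_1,\dots,S_J$ and prove, for every prior $Q$, the bound in expectation
$$\mathrm{kl}(\mathbb E\hat L\,\|\,\mathbb EL)\le\frac1n\sum_{j=1}^J\mathbb E\,D(P_{W|S_j}\|Q).\tag{1}$$
The right side can be small when the classical divergence $D(P_{W|S}\|Q)$ is infinite. They ask whether (1) has a PAC-Bayes version, holding with probability $1-\delta$ at a cost logarithmic in $1/\delta$. They show that it does not, whether the divergences are averaged or evaluated at the observed blocks.

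This rules out one way of using block posteriors. We ask whether block posteriors can certify generalization with high probability in *any* way. They can, once the block size reaches the order of $\log(1/\delta)$. For even $k\ge\log(2/\delta)$, we prove that with probability $1-\delta$,
$$|L-\hat L|\le C\left(\sqrt{\frac{L\,\Gamma_k(S)}n}+\frac{\Gamma_k(S)+k^4\log n}n\right),\tag{2}$$
where:

- $\Gamma_k(S)$ depends only on the posteriors of the observed blocks of size at most $k$. It uses their alternating sums, which isolate the joint effect of several samples on $W$.
- The confidence term is included in $\Gamma_k(S)$, which equals $k$ for an algorithm that ignores its data.
- The term $k^4\log n$ disappears if the divergence is averaged over the data, as in (1).

The contributions are as follows.

- We prove (2) and its averaged version for all even block sizes up to $n/2$ (Theorem 1).
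- We bound $\Gamma_k$ by the $k$-th moment of the classical, conditional or blockwise information density (Theorem 2). For any algorithm that is a function of the exact mean of log-concave data in $\mathbb R^d$, this gives $\Gamma_k=O(d+k)$.
- We prove a matching converse that applies to every bound built from block posteriors, whatever its form (Theorem 3).

## 2 Related works

Individual-sample bounds are due to Bu et al. (2020). Versions for larger subsets appear in Negrea et al. (2019), Frey et al. (2026) and, with conditional information, Lu et al. (2026). These subset bounds concern the expected error. The closest positive result is that of Harutyunyan et al. (2022). They show that single samples cannot control the second moment of the error, whereas pairs can. Their bound yields only polynomial tails, and they leave its improvement open.

High-probability bounds for one draw of $W$ are known in terms of full-sample information densities and Rényi divergences (Hellström and Durisi, 2020; Esposito et al., 2021). Priors that depend symmetrically on a ghost sample appear in Catoni (2007) and Steinke and Zakynthinou (2020).

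Several tools come from other areas. Our divergence is a self-normalized relative of the low-degree likelihood ratio (Hopkins, 2018). When all interactions vanish, the averaged bound reduces to concentration under $k$-wise independence (Schmidt et al., 1995), whose limits were studied by Bun and Steinke (2015). Theorem 2 is a level-$k$ inequality in which self-normalization replaces the globalness assumption of Keller et al. (2023). The passage to observed blocks uses sprinkling, a closure operation modelled on Razborov (1985), and Talagrand's (1995) convex distance inequality. The converse combines duality with hypercontractivity, in the spirit of Austrin and Håstad (2011).

## 3 Block-sample PAC-Bayes bounds

All spaces are standard Borel, logarithms are natural, and $C$ is a universal constant that may change between occurrences. We assume that $P_{W|S}$ is invariant under permutations of $S$. Shuffling the input achieves this without changing the joint law of $(W,L,\hat L)$.

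Define
$$\Delta_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}P_{W|S_V},\qquad M_U=\sum_{V\subseteq U}P_{W|S_V},\qquad H_U=\int\Big(\frac{d\Delta_U}{dM_U}\Big)^2dM_U .$$
The *interaction* $H_U$ is a symmetric function of $S_U$, with $H_\emptyset=1$ and $0\le H_U\le2^{|U|}$. Post-processing $W$ cannot increase it, since $(x,y)\mapsto x^2/y$ is convex and homogeneous. Möbius inversion gives
$$P_{W|S_U}=\sum_{V\subseteq U}\Delta_V.\tag{3}$$

For $1\le k\le n$, put $\Xi_\gamma(S)=\sum_{|U|\le k}(k/\gamma)^{|U|}H_U$. The *observed* and *averaged divergences of order $k$* are
$$\Gamma_k(S)=\min\{\gamma\ge k:\Xi_\gamma(S)\le e^{2k}\},\qquad \bar\Gamma_k=\min\{\gamma\ge k:\mathbb E\,\Xi_\gamma(S)\le e^{2k}\}.$$
Both lie in $[k,n]$.

The term $H_{\{i\}}$ is the triangular discrimination between $P_{W|Z_i}$ and $P_W$, which is at most twice their KL divergence. Together with superadditivity of mutual information, this shows that $\bar\Gamma_1$ is at most $1$ plus the sum of divergences in (1).

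**Theorem 1 (Block-sample PAC-Bayes bounds).** *Let $k$ be even with $2\le k\le n/2$, and let $\delta\in(0,1)$.*

1. *With probability at least $1-\delta$ over $(S,W)$,*
$$|L-\hat L|\le C\delta^{-1/k}\left(\sqrt{\frac{L\,\bar\Gamma_k}n}+\frac{\bar\Gamma_k}n\right).\tag{4}$$
2. *If $k\ge\log(2/\delta)$, then (2) holds with probability at least $1-\delta$ over $(S,W)$.*

For $k\ge\log(1/\delta)$, the factor $\delta^{-1/k}$ is at most $e$.

Item 2 is the harder part. Rare blocks can dominate $\mathbb E\,\Xi_\gamma$, so $\Gamma_k(S)$ can be much smaller than $\bar\Gamma_k$. We have to discard these blocks from the expansion of the $k$-th moment of the error while preserving the cancellations in that expansion. Two lemmas make this possible.

A *complex of order $i$* on a finite set $I$ is a nonempty family $\mathcal F$ of subsets of size at most $i$ that is closed under taking subsets. A *blocker* of $V\in\mathcal F$ is a set that meets every $U\subseteq I\setminus V$ with $|V\cup U|\le i$ and $V\cup U\notin\mathcal F$. The *width* of $\mathcal F$ is the least integer $b\ge1$ such that every member has a blocker of size at most $b$. We write $x_U=\prod_{j\in U}x_j$.

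**Lemma 1.** *Let $k\geq 2$ be even, let $\mathcal F$ be a complex of order $i\le k$ and width $b$, and let $x\in[-1,1]^I$. Put*
$$T=\sum_{U\in\mathcal F,\,|U|=i}x_U,\qquad G=\sum_jx_j,\qquad s^2=\sum_jx_j^2,\qquad r=16(kb+\sqrt k\,s).$$
*Then*
$$|T|\le e^{3k}\big((|G|+r)/k\big)^i.\tag{5}$$
*If $i=k$, then also*
$$(G/2)^k\le2\,k!\,T+(Cr)^k.\tag{6}$$

A *block family* is a measurable set $\mathcal G$ of data tuples of length at most $k$ that contains the empty tuple and is closed under permutations and deletions. Given $Z_1,\dots,Z_m$ and $V\subseteq[m]$ with $S_V\in\mathcal G$, let $b_V$ be the width of
$$\mathcal F_V=\{U\subseteq[m]\setminus V:S_{V\cup U}\in\mathcal G\},$$
regarded as a complex of order $k-|V|$.

**Lemma 2.** *Let $m=\lfloor n/2\rfloor\ge k\ge2$, and let $h\ge0$ be a symmetric measurable function of tuples of length at most $k$. Suppose that*
$$\mathbb P\Big(\sum_{U\subseteq[n],\,|U|\le k}h(S_U)\le y\Big)\ge e^{-k}.$$
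*Then there is a block family $\mathcal G$ such that*
$$\mathbb E\sum_{U\subseteq[m]:\,S_U\in\mathcal G}h(S_U)\le2e^ky,$$
*and $\mathbb E[b_V^{2k}\mid S_V]\le(Ck^3\log n)^{2k}$ whenever $S_V\in\mathcal G$.*

The lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* **Step 1: choice of blocks.** We choose $m$, a number $\gamma\ge k$, a block family $\mathcal G$ and a number $b_0\geq1$ such that
$$\mathbb E\sum_{U\subseteq[m]:\,S_U\in\mathcal G}(k/\gamma)^{|U|}H_U\le e^{4k},\qquad \mathbb E[b_V^{2k}\mid S_V]\le b_0^{2k}\ \text{ for }S_V\in\mathcal G.\tag{7}$$
For item 1, take $m=n$, $\gamma=\bar\Gamma_k$ and $b_0=1$, and let $\mathcal G$ contain all tuples of length at most $k$.

For item 2, let $\gamma$ be the lower $e^{-k}$-quantile of $\Gamma_k(S)$, so that
$$\mathbb P(\Gamma_k(S)<\gamma)\le e^{-k}\le\mathbb P(\Gamma_k(S)\le\gamma).\tag{8}$$
Apply Lemma 2 with $h(S_U)=(k/\gamma)^{|U|}H_U$ and $y=e^{2k}$. This gives (7) with $m=\lfloor n/2\rfloor$ and $b_0=Ck^3\log n$.

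For a hypothesis $w$, let $x_i=\ell(w,Z_i)-L(w)$, whose variance is $\sigma^2(w)\le L(w)$. Let $G$ and $s^2$ be the sums of $x_i$ and $x_i^2$ over $[m]$. Define
$$a(w)=\sqrt{\gamma mL(w)}+\gamma+kb_0,\qquad N=\frac{|G|}a,\qquad Y=\frac{\gamma(s^2+m\sigma^2)}{a^2}.$$
Since $s^2\le\sum_{i\le m}(\ell(w,Z_i)+L(w))=2mL(w)+G$, we have
$$Y\le3+N.\tag{9}$$
From now on these quantities are evaluated at $W$, except inside integrals over $w$. We will show that $\|N\|_k\le C$.

**Step 2: expansion in interactions.** Let $T_V$ be the polynomial of Lemma 1 for $\mathcal F_V$, and put $T_V=0$ if $S_V\notin\mathcal G$. Each term $\mathbb 1\{S_U\in\mathcal G\}x_U$ of $T_\emptyset$ depends only on $W$ and $S_U$. Hence, by (3),
$$\mathbb E[a^{-k}T_\emptyset]=\sum_{|U|=k}\mathbb E\Big[\mathbb 1\{S_U\in\mathcal G\}\int a^{-k}x_U\,dP_{W|S_U}\Big]=\sum_{|V|\le k}\mathbb E\int a^{-k}x_VT_V\,d\Delta_V,$$
where all index sets lie in $[m]$. The Cauchy–Schwarz inequality and (7) give
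$$\big(\mathbb E[a^{-k}T_\emptyset]\big)^2\le e^{4k}\sum_{|V|\le k}(\gamma/k)^{|V|}\,\mathbb E\int a^{-2k}x_V^2T_V^2\,dM_V.\tag{10}$$

The measure $M_V$ depends only on $S_V$. Fix $w$ and $S_V\in\mathcal G$, and average over the other samples. Bernstein's inequality in moment form, applied to $x_i$ and to $x_i^2-\sigma^2$, gives
$$\Big\|\sum_{i\notin V}x_i\Big\|_{2k}\le C\big(\sqrt{kmL(w)}+k\big),\qquad \Big\|\sum_{i\notin V}x_i^2\Big\|_k\le C\big(mL(w)+k\big).$$
With (5) and (7), this implies $\mathbb E[T_V^2\mid S_V]\le C^k(a/k)^{2(k-|V|)}$.

Next, expanding $M_V$ shows that for every function $\psi\ge0$,
$$\mathbb E\int\psi(w)\,x_V^2\,dM_V=\mathbb E\Big[\psi(W)\prod_{i\in V}(x_i^2+\sigma^2)\Big].$$
The sum of these products over $|V|=j$ is at most $(s^2+m\sigma^2)^j/j!$. Substituting in (10) and using (9), we obtain
$$\big(\mathbb E[a^{-k}T_\emptyset]\big)^2\le\frac{C^k}{k^{2k}}\,\mathbb E\sum_{j=0}^k\frac{(kY)^j}{j!}\le\frac{(Ce)^k}{k^{2k}}\,\mathbb E(3+N)^k.\tag{11}$$

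**Step 3: the moment bound.** Apply (6) to $\mathcal F_\emptyset$, divide by $a^k$ and take expectations. Since $r/a\le16(b_\emptyset/b_0+\sqrt Y)$, the bounds (7), (9) and (11) give
$$\|N\|_k\le C(3+\|N\|_k)^{1/2}.$$
As $N$ is bounded, it follows that $\|N\|_k\le C$.

The error $\hat L-L$ is the average of the errors on all subsets of size $m$. By symmetry, each of these has the same joint law with $W$ as $G/m$. Since $n/m\le3$, Minkowski's inequality yields
$$\big\|\,n(L-\hat L)/a(W)\big\|_k\le C.\tag{12}$$
Markov's inequality proves item 1. For item 2, it gives $n|L-\hat L|\le Ce\,a(W)$ outside an event of probability $e^{-k}$. By (8), $\gamma\le\Gamma_k(S)$ outside another such event. ∎

**Remark 1.** Solving a quadratic inequality replaces $L$ by $\hat L$ on the right side of (2), with a larger $C$. Both items also hold with $L$ and $\hat L$ replaced by their averages over $P_{W|S}$, as is customary for PAC-Bayes bounds. To see this, combine (12) with the Cauchy–Schwarz inequality conditionally on $S$.

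## 4 Bounding the divergence

Although $\Xi_\gamma$ has about $n^k$ terms, it is controlled by familiar quantities. Fix $m$ with $k\le m\le n$, and let $Z'_1,\dots,Z'_m$ be an i.i.d. ghost sample independent of $(S,W)$. A prior $Q$ is *admissible* if it depends on the data only through the unordered pairs $\{Z_i,Z_i'\}$, $i\le m$. Every data-independent prior is admissible. Let
$$\iota=\log\frac{dP_{W|S_{[m]}}}{dQ}(W),$$
with $\iota=\infty$ on the singular part, and let $\iota_+=\max(\iota,0)$.

**Theorem 2.** *For every $m$ with $k\le m\le n$ and every admissible prior, the number*
$$\gamma=8e\,\frac nm\big(\|\iota_+\|_k+2k\big)$$
*satisfies $\bar\Gamma_k\le\gamma$ and $\mathbb P(\Gamma_k(S)>\gamma)\le e^{-k}$.*

The proof is in Appendix C. If $\mathbb Ee^\iota\le e^K$ with $K\ge0$, then $\mathbb P(\iota>K+t)\le e^{-t}$, so $\|\iota_+\|_k\le K+k$. This gives the following.

**Corollary 1.** *If $\mathbb Ee^\iota\le e^K$ with $K\ge0$, then $\bar\Gamma_k\le C(n/m)(K+k)$.*

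For $m=n$ and a fixed prior, the smallest such $K$ is the Rényi divergence of order two between $P_{S,W}$ and $P_S\otimes Q$. Then (4) with $k\approx\log(1/\delta)$ gives the usual rate $\sqrt{(K+\log(1/\delta))/n}$. This guarantee can therefore be read off blocks of size $\log(1/\delta)$, however large $K$ is.

Ghost-dependent priors cover algorithms that reveal samples exactly. If $W$ is reconstructed from $d$ samples, the uniform prior on all reconstructions from the $2n$ points gives $\iota\le d\log(2n)$.

## 5 Example: mean estimation with log-concave data

Let $n=2m$ and $k\le m$, and let $P_Z$ have a log-concave density on $\mathbb R^d$. Let $W$ be any function of $\sum_iZ_i$, and let the loss be any measurable function with values in $[0,1]$. This includes the Gaussian example of Frey et al., in which the classical divergence is infinite for every prior.

By post-processing, it suffices to bound $\bar\Gamma_k$ for $W=X+X'$, where $X$ and $X'$ are the sums of the two halves of $S$. They have a common log-concave density $p$. Choose the prior with density $2^{-d}p(w/2)$. By log-concavity,
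$$e^\iota=\frac{2^d\,p(X')}{p((X+X')/2)}\le2^d\sqrt{\frac{p(X')}{p(X)}}.$$
Using log-concavity once more,
$$\mathbb E[e^\iota\mid X']\le2^d\int\sqrt{p(X')p(x)}\,dx\le2^d\int p\Big(\frac{X'+x}2\Big)dx=4^d.$$
Corollary 1 gives $\bar\Gamma_k\le C(d+k)$. Thus, with probability $1-\delta$,
$$|L-\hat L|\le C\left(\sqrt{\frac{L\,(d+\log(1/\delta))}n}+\frac{d+\log(1/\delta)}n\right).$$

**Remark 2.** For any algorithm, (12) with $k=2$ gives $\mathbb E(L-\hat L)^2\le C\bar\Gamma_2/n$. For the scalar Gaussian mean this is $O(1/n)$. The pair bound $1/n+\sqrt{2I(W;Z_1,Z_2)}$ of Harutyunyan et al. (2022) is of order $n^{-1/2}$ in the same example.

## 6 On the impossibility of smaller blocks

Consider any rule that computes a bound from $P_Z$, $\ell$, $\delta$, the training set and the block posteriors of size at most $k$. On all algorithms whose block posteriors equal a fixed distribution $Q$, the rule returns the same function $B(S)$. One of these algorithms ignores its data. The next theorem shows that another one overfits.

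**Theorem 3.** *Let $n\ge8k$ and $1\le k\le\frac14\log(1/\delta)$. For $\gamma\ge k$, put*
$$\tau(\gamma)=\frac1{72}\min\Big\{1,\ \delta^{-1/k}\sqrt{\gamma/n}\Big\}.$$

1. *There are a data distribution, a binary loss and a distribution $Q$ with the following property. For every measurable $B$ with $\mathbb P(B(S)<\tau(k))\ge3/4$, some deterministic symmetric algorithm satisfies $P_{W|S_U}=Q$ for all $|U|\le k$, and yet*
$$\mathbb P\big(L-\hat L>B(S)\big)>\delta.$$
2. *For every $\gamma\ge k$, there are a data distribution, a binary loss and a deterministic symmetric algorithm with $\bar\Gamma_k\le\gamma$ and $\mathbb P(L-\hat L\ge\tau(\gamma))>\delta$.*

The proof is in Appendix D.

Suppose that a valid rule certifies the error $A\sqrt{\log(1/\delta)/n}<1/72$ for algorithms that ignore their data, and put $u=\log(1/\delta)/k$. Item 1 forces either $u<4$ or $e^u/\sqrt u\le72A$. Hence $k\ge c_A\log(1/\delta)$ for some $c_A>0$ depending only on $A$. For smaller blocks, item 2 shows that the dependence of (4) on $n$, $k$, $\delta$ and $\bar\Gamma_k$ is optimal up to a universal constant.

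**Remark 3.** Sums of KL divergences fail for blocks of any size below $n$. Appendix D also gives a deterministic symmetric algorithm with $D(P_{W|S_U}\|Q)\le(|U|/n)\log2$ for every proper subset $U$ and every $S$, whose error equals $1/2$ with probability at least $3/(4n)$. This removes the restriction to blocks of size $o(n)$ in the counterexample of Frey et al.

## 7 Conclusions and limitations

Block size governs confidence. Blocks of size $k$ control $k$ moments of the generalization error, and a size of order $\log(1/\delta)$ is necessary and sufficient for subgaussian bounds. The required information lies in the interactions between overlapping blocks, and it can be read from the observed blocks.

As in (1), block posteriors depend on $P_Z$, so evaluating the bound requires knowledge of the data distribution or an estimate such as Theorem 2. We treat only bounded losses and have not optimized constants. We do not know whether the term $k^4\log n$ in (2) can be removed.

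## Appendix A: Proof of Lemma 1

For $A\subseteq I$, let $e_j(A)=\sum_{U\subseteq A,\,|U|=j}x_U$. For $V$ disjoint from $A$ and $j=i-|V|\ge0$, define
$$T(V,A)=\sum_{U\subseteq A,\ |U|=j,\ V\cup U\in\mathcal F}x_U .$$
Then $T=T(\emptyset,I)$. Moreover $T(V,A)=0$ if $V\notin\mathcal F$, and $T(V,A)=1$ if $V\in\mathcal F$ and $j=0$.

In the remaining case, take a blocker of $V$ of size at most $b$. List its elements in $A$ as $p_1,\dots,p_t$, and put $A_l=A\setminus\{p_1,\dots,p_l\}$. Classifying $U$ by the first $p_l$ that it contains gives
$$T(V,A)=e_j(A_t)+\sum_{l=1}^tx_{p_l}T(V\cup\{p_l\},A_l),\tag{13}$$
$$e_j(A)=e_j(A_t)+\sum_{l=1}^tx_{p_l}e_{j-1}(A_l).\tag{14}$$
Iterating (13) from $(\emptyset,I)$ produces a tree with at most $b^q$ nodes at depth $q$. Every set $A$ or $A_l$ in it omits at most $kb$ elements of $I$.

**Proof of (5).** For complex $\zeta$ we have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. Apply Cauchy's estimate to $\prod_{p\in A}(1+\zeta x_p)$ on the circle of radius $\lambda=k/(|G|+r)$. For every set $A$ in the tree,
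$$|e_j(A)|\le\lambda^{-j}\exp\big(\lambda(|G|+kb)+\lambda^2s^2/2\big)\le e^{3k/2}\lambda^{-j}.$$
Since $\lambda b\le1/2$, summing over the tree gives
$$|T|\le e^{3k/2}\lambda^{-i}\sum_{q\ge0}(\lambda b)^q\le e^{3k}\lambda^{-i}.$$

**Proof of (6).** If $|G|<r$, then (6) follows from (5). Otherwise, as $k$ is even, we may replace $x$ by $-x$ and assume $G\ge r$. We claim that
$$j\,e_j(A)\ge\tfrac G2\,e_{j-1}(A)>0\tag{15}$$
for $1\le j\le k$ and every $A$ that omits at most $kb+k-j$ elements.

For $j=1$ this holds because $e_1(A)\ge G-2kb$. Let $j\ge2$. By induction, $e_{j-1}(A)>0$, and for each $p\in A$,
$$e_{j-1}(A)=e_{j-1}(A\setminus p)+x_pe_{j-2}(A\setminus p)\ge\Big(\frac G{2k}-1\Big)e_{j-2}(A\setminus p)\ge\frac G{4k}e_{j-2}(A\setminus p).$$
Therefore
$$j\,e_j(A)=e_1(A)e_{j-1}(A)-\sum_{p\in A}x_p^2e_{j-2}(A\setminus p)\ge\Big(G-2kb-\frac{4ks^2}G\Big)e_{j-1}(A).$$
The bracket is at least $G/2$, which proves (15).

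By (15), $e_j(A_{l-1})\ge(1-2k/G)e_j(A_l)$ for the sets in (13). As $G\ge16kb$, it follows that $e_j(A_l)\le2e_j(A)$. Hence
$$\sum_{l=1}^te_{j-1}(A_l)\le\frac{2k}G\sum_{l=1}^te_j(A_l)\le\tfrac14e_j(A).\tag{16}$$

Now subtract (14) from (13) and use (16). By induction from the leaves, $|T(V,A)-e_j(A)|$ is at most $e_j(A)$ at every node, and at most $e_j(A)/4$ when $V\in\mathcal F$. At the root, (15) gives
$$T\ge\tfrac34e_k(I)\ge\tfrac34(G/2)^k/k!.$$
This implies (6). ∎

## Appendix B: Proof of Lemma 2

Put $\eta=e^{-k}$. For a tuple $z$ of any length, let $X(z)=\sum_{|U|\le k}h(z_U)$. Deleting entries cannot increase $X$. Call a tuple *clean* for a family if all its subtuples of length at most $k$ belong to that family.

**Sprinkling.** Let $S'$ be an independent sample of size $m$, and define
$$\mathcal G_0=\{v:\ |v|\le k,\ \mathbb P(X(v,S')\le y)\ge\eta/2\}.$$
This family is closed under permutations and deletions. If $U\subseteq[m]$ and $S_U\in\mathcal G_0$, then monotonicity gives $\mathbb P(X(S_{[m]})\le y\mid S_U)\ge\eta/2$. Therefore
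$$\mathbb E\sum_{U\subseteq[m]:\,S_U\in\mathcal G_0}h(S_U)\le\frac2\eta\,\mathbb E\big[X(S_{[m]})\mathbb 1\{X(S_{[m]})\le y\}\big]\le\frac{2y}\eta.$$
This is the first assertion, for $\mathcal G_0$ and all its subfamilies.

Since $2m\le n$, we have $\mathbb P(X(S_{[m]},S')\le y)\ge\eta$. So with probability at least $\eta/2$, the conditional probability of this event given $S_{[m]}$ is at least $\eta/2$. In that case $S_{[m]}$ is clean for $\mathcal G_0$, again by monotonicity.

**Closure.** The set $[m]$ has at most $n^k$ subsets of size at most $k$. Put $\theta=\eta/(4n^k)$. Given $\mathcal G_t$, let $c_t(v)$ be the probability that $v$, completed to length $m$ by fresh samples, is clean for $\mathcal G_t$. Let $\mathcal G_{t+1}$ consist of the $v\in\mathcal G_t$ all of whose subtuples $u$, including $v$ itself, satisfy $c_t(u)\ge\theta$. Put $\mathcal G=\bigcap_t\mathcal G_t$.

If $S_{[m]}$ is clean for $\mathcal G_t$ but not for $\mathcal G_{t+1}$, then it has a subtuple $S_U\in\mathcal G_t\setminus\mathcal G_{t+1}$ with $c_t(S_U)<\theta$. Conditioning on $S_U$, the probability that this happens for some $t$ is at most
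$$\theta\sum_U\sum_t\mathbb P(S_U\in\mathcal G_t\setminus\mathcal G_{t+1})\le\theta n^k=\eta/4.$$
So $S_{[m]}$ is clean for $\mathcal G$ with probability at least $\eta/4$. In particular $\mathcal G$ contains the empty tuple, and it is a block family. Every $v\in\mathcal G$ has a completion that is clean for $\mathcal G$ with probability $\lim_tc_t(v)\ge\theta$.

**Width.** We use Talagrand's inequality in the following form. Let $A$ and $B$ be events in a product probability space. Suppose that for each $z\in B$ there is a unit vector $\alpha\ge0$ with $\sum_i\alpha_i\mathbb 1\{z_i\ne z_i'\}\ge u$ for all $z'\in A$. Then $\mathbb P(A)\mathbb P(B)\le e^{-u^2/4}$.

Fix $V$ and $S_V\in\mathcal G$, and let $A$ be the set of clean completions of $S_V$. Choose a maximal collection of disjoint sets $U_1,\dots,U_t\subseteq[m]\setminus V$ with $|V\cup U_l|\le k$ and $S_{V\cup U_l}\notin\mathcal G$. Their union is a blocker of $V$ in $\mathcal F_\emptyset$, of size $q\le kt$.

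Every point of $A$ differs from the sample in each $U_l$. If $q>0$, the weights $q^{-1/2}$ on the union therefore give distance at least $t/\sqrt q\ge\sqrt q/k$. Hence, given $S_V$, the smallest blocker of $V$ has size at least $k^2u$ with probability at most $\theta^{-1}e^{-u/4}$.

A union bound over the supersets of $V$ gives
$$\mathbb P(b_V\ge k^2u\mid S_V)\le4e^kn^{2k}e^{-u/4}\qquad(u\ge1).$$
Integrating this tail proves the second assertion. ∎

## Appendix C: Proof of Theorem 2

We may assume $\|\iota_+\|_k<\infty$. Fix $1\le j\le k$ and let $h_j=\mathbb EH_{[j]}$. For $U\subseteq[m]$ with $|U|=j$, define
$$f_U(w,S_U)=\frac{d\Delta_U}{dM_U}(w),\qquad c_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f_U\big(W,(Z_V,Z'_{U\setminus V})\big).$$
Given $(Z_V,Z'_{U\setminus V})$, the law of $W$ is $P_{W|S_V}$. Consequently,
$$\mathbb Ec_U=\mathbb E\int f_U\,d\Delta_U=h_j,\qquad \mathbb Ec_U^2\le2^j\,\mathbb E\int f_U^2\,dM_U=2^jh_j.$$
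Let $R=\sum_Uc_U\big/(\sum_Uc_U^2)^{1/2}$, with $0/0=0$. The Cauchy–Schwarz inequality gives
$$\binom mjh_j\le2^j\,\mathbb ER^2.\tag{17}$$

Let $\mathbb E_0$ denote expectation when $W$ is instead drawn from $Q$. This law is invariant under each swap $Z_i\leftrightarrow Z_i'$. Such a swap changes the sign of $c_U$ if $i\in U$ and leaves it unchanged otherwise. So under $\mathbb E_0$, the law of $R$ is a mixture of laws of polynomials of degree $j$ in independent signs, each of $L^2$ norm at most $1$.

Bonami's inequality states that $\|p\|_q\le(q-1)^{j/2}\|p\|_2$ for such polynomials and $q\ge2$ (O'Donnell, 2014, Theorem 9.21). It gives $\mathbb E_0|R|^{2l/j}\le1+(2l/j)^l$ for integers $l\ge1$. For $\xi=j|R|^{2/j}/(4e)$, the exponential series then yields
$$\mathbb E_0e^\xi\le e^{j/(4e)}+\sum_{l\ge1}2^{-l}\le e^j.$$

By change of measure, $\mathbb Ee^{\xi-\iota}\le e^j$. Thus $\mathbb P(\xi>\iota+j+t)\le e^{-t}$, and $\|\xi\|_j\le\|\iota_+\|_k+2k$. Since $\mathbb ER^2=(4e\|\xi\|_j/j)^j$ and $\binom mj\ge(m/j)^j$, inequality (17) gives $h_j\le(\gamma/n)^j$. Therefore
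$$\mathbb E\,\Xi_\gamma(S)\le\sum_{j=0}^k\binom nj(k/n)^j\le e^k.$$
This proves the first assertion, and Markov's inequality proves the second. ∎

## Appendix D: Proof of Theorem 3

**Construction.** Let $N\ge2n^2$, and let $Z=(X,Y,R)$ be uniform on $[N]\times\{\pm1\}\times\mathbb R/\mathbb Z$. The hypotheses are $w\in\{\pm1\}^N$, and $Q$ is uniform on them. The loss is $\mathbb 1\{w(X)\ne Y\}$, so $L\equiv1/2$. The $X_i$ are distinct with probability greater than $3/4$.

Let $f$ be a probability density with respect to the uniform measure on $\{\pm1\}^n$. Fix a measurable map that turns a uniform seed in $\mathbb R/\mathbb Z$ into independent variables $\xi\sim f$ and $w^0\sim Q$. For an offset $c\in\mathbb R/\mathbb Z$, the algorithm applies this map to the seed $c+\sum_iR_i$.

If two of the $X_i$ coincide, it returns $w^0$. Otherwise it sorts the samples by $X$ and returns $w^0$ modified by setting $W(X_{(i)})=Y_{(i)}\xi_i$. The algorithm is deterministic and symmetric. When the $X_i$ are distinct,
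$$L-\hat L=\frac1{2n}\sum_i\xi_i .$$

For a proper subset $U$, the seed is uniform and independent of $S_U$ together with all $X_i$ and $Y_i$. Condition on $S_U$ and on distinct $X_1,\dots,X_n$. Then $(W(X_i)Y_i)_{i\in U}$ follows a $|U|$-dimensional marginal of $f$. The other coordinates of $W$ are independent uniform signs, because the remaining labels and $w^0$ are.

Put
$$\varphi=4\delta,\qquad t=\min\big\{1,\ e^{-3/2}\varphi^{-1/k}\sqrt{\gamma/n}\big\},\qquad f_t(\xi)=\prod_i(1+t\xi_i).$$
The assumptions give $nt^2\ge8k$ and $t/4\ge\tau(\gamma)$. By Chebyshev's inequality, $\sum_i\xi_i\ge nt/2$ has probability at least $1/2$ under $f_t$. So whenever $f\ge\varphi f_t$,
$$\mathbb P\Big(\frac1{2n}\sum_i\xi_i\ge\tau(\gamma)\Big)\ge2\delta.\tag{18}$$

**Item 1.** Take $\gamma=k$. The projection of $\varphi f_t$ onto polynomials of degree at most $k$ has squared norm
$$\varphi^2\sum_{j\le k}\binom njt^{2j}\le\varphi^2(ent^2/k)^k\le e^{-2k}.$$
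Every such polynomial satisfies $\|p\|_2\le e^k\|p\|_1$ (O'Donnell, 2014, Theorem 9.22). Hence $|\langle\varphi f_t,p\rangle|\le\|p\|_1$. By the Hahn–Banach theorem, there is a function $g$ with $|g|\le1$ and $\langle g,p\rangle=\langle\varphi f_t,p\rangle$ for all such $p$.

Let $f=1-g+\varphi f_t$. This is a density with $f\ge\varphi f_t$ whose $k$-dimensional marginals are uniform. Thus $P_{W|S_U}=Q$ for all $|U|\le k$ and every offset.

Now draw the offset uniformly, which makes $\xi$ independent of $S$. With probability greater than $1/2$, the $X_i$ are distinct and $B(S)<\tau(k)$. By (18), $L-\hat L>B(S)$ with probability greater than $\delta$. Some fixed offset therefore has the same property.

**Item 2.** Take $f=1-\varphi+\varphi f_t$ and $c=0$. By (18), the error is at least $\tau(\gamma)$ with probability greater than $\delta$.

Let $q_U$ be the conditional probability, given $S_U$, that all $X_i$ are distinct. For proper $U$,
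$$\frac{dP_{W|S_U}}{dQ}(w)=1+q_U\varphi\Big(\prod_{i\in U}\big(1+t\,w(X_i)Y_i\big)-1\Big).\tag{19}$$
As $N\to\infty$, each $q_U$ tends to $1$ in probability. For nonempty $U$, the difference between $d\Delta_U/dQ$ and $\varphi t^{|U|}\prod_{i\in U}w(X_i)Y_i$ therefore tends to zero in mean square. Since $M_U\ge Q$ and $nt^2/\gamma\le\varphi^{-2/k}$,
$$\limsup_{N\to\infty}\mathbb E\,\Xi_\gamma(S)\le1+\varphi^2\sum_{j=1}^k\frac{(knt^2/\gamma)^j}{j!}\le1+e^k<e^{2k}.$$
So $\bar\Gamma_k\le\gamma$ for large $N$. ∎

**Details for Remark 3.** Use $f=1-\varphi+\varphi f_1$ with $\varphi=1/n$. By (19) with $t=1$ and convexity, $D(P_{W|S_U}\|Q)\le\varphi|U|\log2$. With probability at least $3/(4n)$, the $X_i$ are distinct and all $\xi_i$ equal $1$, so the error is $1/2$.
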